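# Persistency of Excitation from Almost Every Initialization in Deep Gated Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient descent reduces the training error only as long as that error keeps acting on the parameters. Known guarantees of such persistent excitation in deep nonlinear networks require special initializations, and standard networks can lose it on an open set of initializations at every width. We show that multiplicative gates remove this obstruction. Consider a network of gated linear units of any depth, with explicit finite widths and an arbitrary analytic loss. From Lebesgue-almost every initialization, continuous-time gradient descent either sends the parameters to infinity or remains persistently excited. In particular, for all targets, convergent training with the squared-error loss almost surely reaches zero error at an exponential rate. With $s$ wide layers, the result covers on the order of $d^{s+1}$ generic inputs in $\mathbb R^d$. With input shortcuts, it covers every set of distinct inputs at polynomial size. These losses have degenerate saddle points, so strict-saddle theorems do not apply. We replace them with a general theorem: along almost every convergent trajectory of an analytic gradient system, the curvature is at least of order $1/t$ across any prescribed hypersurface that contains the limit.

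## 1 Introduction

The signals that excite a layer of a neural network are produced by the other layers, which are being trained at the same time. Nar and Sastry (2019) argued that these signals degenerate during training, and they proposed injecting perturbations into every layer as a remedy. This raises a basic question. Is there a deep nonlinear architecture in which unmodified gradient descent keeps itself excited, wherever it starts?

Some initializations must be excluded, because every such network has critical points with degenerate signals. The strongest possible answer therefore concerns almost every initialization. We obtain this answer for convergent training of gated networks.

### 1.1 Persistency of Excitation

Let $x_1,\dots,x_n\in\mathbb R^d$ be the inputs and $\theta\in\mathbb R^p$ the parameters of a network with $K$ outputs. Let $N(\theta)\in\mathbb R^{nK}$ collect its outputs on the data, and let $J(\theta)$ be the Jacobian of $N$. Given a loss $\ell:\mathbb R^{nK}\to\mathbb R$, continuous-time gradient descent is

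$$\dot\theta=-\nabla f(\theta),\qquad f=\ell\circ N. \tag{1}$$

The outputs then obey $\dot N=-JJ^\top\nabla\ell(N)$. The parameters of an overparameterized model cannot be identified, so we measure excitation in the space of errors.

**Definition.** A trajectory is *persistently excited* if $\liminf_{t\to\infty}\lambda_{\min}(JJ^\top)>0$ along it.

For the squared-error loss $\ell=\frac12\|N-y\|^2$, this property forces the error to decay exponentially.

### 1.2 Connection Between Excitation and Saddle Points

If $f$ is analytic, every maximal trajectory of (1) either tends to infinity in norm or converges to a critical point (Łojasiewicz, 1984). A critical point with $\nabla\ell\neq0$ is one at which excitation has been lost.

Random initialization avoids critical points whose Hessian has a negative eigenvalue (Lee et al., 2016; Panageas and Piliouras, 2017). Deep networks have other saddle points as well. With two or more hidden layers, zero weights and the best constant output give a positive semidefinite Hessian. Degenerate saddles can attract open sets, as $f(\theta)=\theta^3$ shows. Even a loss without suboptimal local minima therefore needs a separate analysis of its dynamics.

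### 1.3 Our Contributions and Outline

Section 2 gives a curvature bound for almost every convergent trajectory of any analytic loss. Section 3 contains the main result, on gated networks. Section 4 shows that networks without gates have the same property for affinely independent inputs, and that one additional input can destroy it. Section 5 discusses limitations and related works. The proofs are in the appendices.

## 2 Gradient Descent on Analytic Losses

**Theorem 1.** *Let $f,\varphi:\mathbb R^p\to\mathbb R$ be real analytic. The following holds for almost every initial point of $\dot\theta=-\nabla f(\theta)$. If $\theta(t)\to\theta^*$ and $\varphi(\theta^*)=0$, then there is $c>0$ such that, as $t\to\infty$ and uniformly in $\xi\in\mathbb R^p$,*

$$t\,\xi^\top\nabla^2f(\theta(t))\,\xi\ \ge\ c\,\langle\nabla\varphi(\theta^*),\xi\rangle^2-o(1)\|\xi\|^2. \tag{2}$$

**Proof.** See Appendix A. ∎

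Call $\xi$ a *flat direction* of a trajectory if there are $t_j\to\infty$ and $\xi_j\to\xi$ with $\xi_j^\top\nabla^2f(\theta(t_j))\xi_j=0$. Theorem 1 gives, almost surely,

$$\varphi(\theta^*)=0\quad\Longrightarrow\quad\partial_\xi\varphi(\theta^*)=0\ \text{ for every flat direction }\xi. \tag{3}$$

This holds simultaneously for any countable family of functions fixed in advance. An equation satisfied at the limit can thus be differentiated along flat directions, and the resulting equations can be differentiated again. We will use this to pass through any number of layers, however degenerate the critical point is.

## 3 Gradient Descent on Gated Networks

A network of gated linear units (Dauphin et al., 2017) is defined by $h_0=x$ and

$$z_l=(u_l,v_l)=M_l\hat h_{l-1},\qquad h_l=\sigma(u_l)\odot v_l\in\mathbb R^{m_l},\qquad l=1,\dots,L,$$

where $\hat h_l=(h_l,1)$. Its output is $z_{L+1}=M_{L+1}\hat h_L\in\mathbb R^K$. All entries of all matrices $M_l$ are trained. The network has *input shortcuts* if instead $\hat h_l=(h_l,x,1)$ for $l\geq1$.

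Let $k_l$ be the dimension of $z_l$, so that $k_l=2m_l$ for $l\le L$ and $k_{L+1}=K$. We call layer $l$ *wide* if

$$m_l>n\,(k_{l+1}+2K+1).$$

**Definition.** The inputs are *rich of order $e$* if every vector in $\mathbb R^n$ equals $(\pi(x_i))_{i\le n}$ for some polynomial $\pi$ of degree at most $e$.

Generic inputs are rich of order $e$ when $n\le\binom{d+e}{e}$. Any $n$ distinct inputs are rich of order $n-1$.

**Theorem 2.** *Let $\sigma$ be real analytic, with $\sigma$ and $\sigma'$ nowhere zero, as for the logistic sigmoid or the softplus. Assume, for some integer $s\geq0$, that*

- *$m_l>n(K+1)$ for every $l$;*
- *the first $s$ layers are wide, or the network has input shortcuts and any $s$ layers are wide;*
- *the inputs are rich of order $s+1$.*

*Then for every real analytic loss $\ell$ and almost every initialization, either $\|\theta(t)\|\to\infty$, or $\theta(t)$ converges and is persistently excited.*

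**Proof.** See Appendix B. ∎

**Corollary 1.** *Under the assumptions of Theorem 2, the following hold.*

1. *For the squared-error loss with any targets, almost every trajectory that does not tend to infinity reaches zero error at an exponential rate.*
2. *For a convex analytic loss, every local minimum of $f$ is a global minimum.*
3. *For the cross-entropy loss with hard labels, almost no trajectory stops at finite parameters.*

**Proof.** At a persistently excited limit, $J^\top\nabla\ell=0$ implies $\nabla\ell=0$. Item 3 follows because the cross-entropy loss has no critical point. Item 1 follows from $\dot f\le-2\lambda_{\min}(JJ^\top)f$. For item 2, all trajectories that start near a local minimum of an analytic function converge to points with the same value (Łojasiewicz, 1984; Absil and Kurdyka, 2006). At least one of these limits has $\nabla\ell=0$. ∎

Theorem 2 covers the following regimes.

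1. A first layer of width $O(n^2K)$, followed by any number of layers of width $O(nK)$, suffices for up to $(d+1)(d+2)/2$ generic inputs.
2. For fixed $s$, polynomial widths suffice for on the order of $d^{s+1}$ generic inputs.
3. With input shortcuts, layers of widths $O(n^2K)$ and $O(nK)$ can alternate. Depth $O(n)$ then suffices for **every** set of distinct inputs, and depth $O(\log n)$ suffices for $n\le2^d$ generic inputs.

No condition is placed on the scale or balance of the initialization, or on how far the parameters travel before they converge.

## 4 Networks Without Gates

Now consider the standard network, in which $z_l=M_l\hat h_{l-1}$ and $h_l=\sigma(z_l)$.

**Theorem 3.** *Let $\sigma$ be real analytic with $\sigma'$ nowhere zero. Assume that $m_l>n(K+1)$ for every $l$ and that the inputs are affinely independent. Then the conclusion of Theorem 2 holds for the standard network.*

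**Proof.** See Appendix B. ∎

The condition on the inputs cannot be dropped from either theorem.

**Theorem 4.** *Let $K=1$, and let $\sigma$ be real analytic with $\sigma'(\beta)>0$ and $\sigma''(\beta)>0$ for some $\beta$. Consider either*

- *(a) a standard network of any depth and widths, with one input in the convex hull of the others; or*
- *(b) a gated network with $L=1$ and any width, with four distinct collinear inputs.*

*Then there are targets for which training with the squared-error loss converges to a positive error from a nonempty open set of initializations.*

**Proof.** See Appendix C. ∎

The vertices of a simplex together with its centroid are rich of order two. On these inputs, a sigmoid network of any size can lose excitation with positive probability. Convergent training of a gated network as in Theorem 2, with $s=1$, almost surely does not. Part (b) shows that a single gated layer cannot in general handle inputs that are only rich of order three.

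## 5 Discussion

### 5.1 Scope of the Results

We do not rule out divergence to infinity for the squared-error loss, and we make no claim about the error along divergent trajectories. The results concern continuous time, and the exponential rate depends on the initialization. Gates with zeros, such as SiLU and GELU, are not covered. Finally, our notion of excitation concerns the training error and does not by itself give robustness to input perturbations.

### 5.2 Related Works

Four lines of work are close to ours.

**1. Global convergence.** Du et al. (2019) and Allen-Zhu et al. (2019) maintain excitation by keeping wide networks near a Gaussian initialization. Nguyen and Mondelli (2020) and Chatterjee (2022) allow narrower networks under other conditions on the initialization. Chizat and Bach (2018) and Petit et al. (2026) allow large parameter motion and, like us, assume convergence, but they treat shallow models of infinite width. Theorem 2 applies at finite width and any depth, for every initial distribution with a density.

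**2. Loss landscapes.** Gori and Tesi (1992) and Nguyen and Hein (2017) prove optimality of critical points under rank assumptions on the weights. We assume nothing about the limit. Soltanolkotabi et al. (2019) obtain a benign landscape for one quadratic hidden layer and on the order of $d^2$ inputs. Ding et al. (2022) show that smooth networks of any width can have suboptimal local minima; Theorem 4(a) is an elementary instance of their phenomenon. Perturbing the weights without changing the outputs is a familiar device, used for example by Laurent and von Brecht (2018) at local minima. Theorem 1 makes it available at limits of the dynamics.

**3. Almost every initialization.** Chitour et al. (2018) and Bah et al. (2022) study this question for linear networks, where they identify degenerate saddles as the difficulty. Chitour et al. also ask for such an analysis of nonlinear networks. Theorems 2–4 provide one.

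**4. Analytic gradient systems.** Theorem 1 uses the non-oscillation of gradient trajectories. This was stated as a conjecture in Kurdyka et al. (2000) and proved in two recent preprints (arXiv:2612.21513; arXiv:2612.33902). It concerns one trajectory at a time, whereas our proof needs estimates that are uniform over pairs of trajectories. Our rescaled energy is related to the control functions of Kurdyka et al. and to logarithmic convexity arguments (Agmon and Nirenberg, 1967). Lemma 2 is a variant of results of Kurdyka and Orro (1997).

## 6 Conclusion

For almost every convergent trajectory of an analytic loss, equations that hold at the limit can be differentiated along flat directions. In a gated network, each wide layer uses this property to raise by one the degree of the polynomials that excite the parameters. Once these polynomials interpolate the data, convergent training stays excited without any external perturbation.

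## References

- Absil and Kurdyka (2006). On the stable equilibrium points of gradient systems. *Systems Control Lett.*
- Agmon and Nirenberg (1967). Lower bounds and uniqueness theorems for solutions of differential equations in a Hilbert space. *Comm. Pure Appl. Math.*
- Allen-Zhu, Li and Song (2019). A convergence theory for deep learning via over-parameterization. *ICML*.
- Bah, Rauhut, Terstiege and Westdickenberg (2022). Learning deep linear neural networks: Riemannian gradient flows and convergence to global minimizers. *Inf. Inference*.
- Chatterjee (2022). Convergence of gradient descent for deep neural networks. Preprint.
- Chitour, Liao and Couillet (2018). A geometric approach of gradient descent algorithms in linear neural networks. arXiv:1811.03568.
- Chizat and Bach (2018). On the global convergence of gradient descent for over-parameterized models using optimal transport. *NeurIPS*.
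- Dauphin, Fan, Auli and Grangier (2017). Language modeling with gated convolutional networks. *ICML*.
- Ding, Li and Sun (2022). Suboptimal local minima exist for wide neural networks with smooth activations. *Math. Oper. Res.*
- van den Dries and Miller (1996). Geometric categories and o-minimal structures. *Duke Math. J.*
- Du, Lee, Li, Wang and Zhai (2019). Gradient descent finds global minima of deep neural networks. *ICML*.
- Gori and Tesi (1992). On the problem of local minima in backpropagation. *IEEE TPAMI*.
- Kurdyka, Mostowski and Parusiński (2000). Proof of the gradient conjecture of R. Thom. *Ann. of Math.*
- Kurdyka and Orro (1997). Distance géodésique sur un sous-analytique. *Rev. Mat. Univ. Complut. Madrid*.
- Kurdyka and Parusiński (2006). Quasi-convex decomposition in o-minimal structures. Application to the gradient conjecture. *Adv. Stud. Pure Math.* 43.
- Laurent and von Brecht (2018). Deep linear networks with arbitrary loss: All local minima are global. *ICML*.
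- Lee, Simchowitz, Jordan and Recht (2016). Gradient descent only converges to minimizers. *COLT*.
- Łojasiewicz (1984). Sur les trajectoires du gradient d'une fonction analytique. *Seminari di Geometria, Bologna*.
- Nar and Sastry (2019). Persistency of excitation for robustness of neural networks. arXiv:1911.01043.
- Nguyen and Hein (2017). The loss surface of deep and wide neural networks. *ICML*.
- Nguyen and Mondelli (2020). Global convergence of deep networks with one wide layer followed by pyramidal topology. *NeurIPS*.
- *Non-oscillation of gradient trajectories for definable potentials* (2026). arXiv:2612.33902.
- *Non-oscillation of real analytic gradient trajectories* (2026). arXiv:2612.21513.
- Panageas and Piliouras (2017). Gradient descent only converges to minimizers: Non-isolated critical points and invariant regions. *ITCS*.
- Petit, Poon and Peyré (2026). On the global convergence of gradient flow for wide shallow models beyond homogeneous nonlinearities. arXiv:2605.10775.
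- Soltanolkotabi, Javanmard and Lee (2019). Theoretical insights into the optimization landscape of over-parameterized shallow neural networks. *IEEE Trans. Inf. Theory*.

## Appendix A. Proof of Theorem 1

*Definable* means globally subanalytic. This class contains the restrictions of analytic functions to closed balls, is closed under first-order definitions, and admits $C^1$ cell decomposition and definable choice (van den Dries and Miller, 1996). We use three further results.

**Fact 1** (Łojasiewicz, 1984). A convergent trajectory of an analytic gradient system satisfies $\|\theta(t)-\theta(t')\|\le t^{-\alpha}$ for some $\alpha>0$, all large $t$ and all $t'\geq t$.

**Fact 2** (non-oscillation; arXiv:2612.21513, Theorem 1.2; arXiv:2612.33902). Given a subanalytic set, a convergent trajectory of an analytic gradient system eventually stays inside it or eventually stays outside it.

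**Fact 3** (L-regular decomposition with parameters; Kurdyka and Parusiński, 2006). A definable set $Z\subset\mathbb R\times\mathbb R^q$ with bounded fibers $Z_t$ has a finite definable partition into pieces of the following kind. After an orthogonal change of coordinates independent of $t$, the fibers of a piece are graphs $\{z=g(y)\}$ or bands $\{g(y)<z<h(y)\}$ over $C^1$ submanifolds of $\mathbb R^{q-1}$. The functions $g,h$ are definable in $(t,y)$ and $C^1$ in $y$, with uniformly bounded gradients.

**Lemma 1.** *Let $\theta(t)$ be a convergent trajectory. Then $(t,\theta(t))$ eventually stays inside or outside any given definable set. Call a function of $t$ tame if it is a definable function of $(t,\theta(t))$. Every tame function $g$ has a limit in $[-\infty,\infty]$. If $g$ is bounded, then $t\dot g\to0$. If $t^{-a}\le|g|\le t^a$ for large $t$, then $t\dot g/g$ has a limit in $[-a,a]$.*

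**Proof.** The curve $(1/t,\theta(t))$ is a convergent gradient trajectory of $\omega^3/3+f(\theta)$, so Fact 2 gives the first claim. The curve $(t,\theta(t))$ therefore eventually lies in one cell on which the function defining $g$ is $C^1$. Thus $\dot g$ is tame and eventually has constant sign, so $g$ has a limit. The tame functions $t\dot g$ and $t\dot g/g$ have limits too. Integrating them against $dt/t$ gives the remaining claims. ∎

**Lemma 2.** *Let $Z$ be as in Fact 3 and let $\varepsilon>0$. There is a finite definable partition of $Z$ with the following property. Whenever $(t,a)$ and $(t,b)$ lie in the same piece, a $C^1$ path $\gamma:[0,1]\to Z_t$ joins $a$ to $b$ and satisfies*

$$\|\gamma'-(b-a)\|\le\varepsilon\|b-a\|\quad\text{on }[0,1].$$

**Proof.** We use induction on $q$; the case $q=0$ is trivial. Take a piece from Fact 3 and a small $\eta>0$. Partition its base so that $\nabla g$ and $\nabla h$ vary by at most $\eta$ on each part. Apply the induction hypothesis to each part with tolerance $\eta$. Cut each band into layers on which the relative height $\lambda=(z-g)/(h-g)$ varies by at most $\eta$. For a graph, put $h=g$ and $\lambda=0$.

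Given two points in a resulting piece, join their projections by the path $y$ from the induction, and interpolate $\lambda$ linearly. Then $z=g(y)+\lambda(h-g)(y)$ satisfies

$$z'=\langle\nabla g+\lambda\nabla(h-g),y'\rangle+\lambda'(h-g)(y).$$

Each term varies by $O(\eta)\|y(1)-y(0)\|$ along the path. Hence $z'$ is within this amount of its mean $z(1)-z(0)$. It remains to take $\eta$ small. ∎

**Proof of Theorem 1.** Consider a convergent trajectory with $\varphi(\theta^*)=0$, and write $H=\nabla^2f(\theta(t))$. By Lemma 1, the ordered eigenvalues of $tH$ have limits in $[-\infty,\infty]$. The spectral subspace of the eigenvalues with nonpositive limits converges to a subspace $E$. That of the eigenvalues with limit zero converges to some $E_0\subset E$. Put

$$F=E_0\cap\nabla\varphi(\theta^*)^\perp,\qquad k=\dim E.$$

If $F=E$, no limit is negative and $\nabla\varphi(\theta^*)\perp E_0$, which gives (2). We show that the trajectories with $\dim F<k$ start in a null set.

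**Step 1: Countably many uniform classes.** For $\rho>0$ and $w\in\mathbb R^p$, define

$$e(t,\theta,\rho,w)=\frac t{\rho^2}\Big(f(\theta+\rho w)-f(\theta)-\langle\nabla f(\theta),\rho w\rangle\Big),$$

$$g=\nabla_we,\qquad \chi=\rho\,\partial_\rho e=\langle g,w\rangle-2e,\qquad \mathcal De=t\,\partial_te-t\langle\nabla f(\theta),\nabla_\theta e\rangle.$$

For a trajectory with $\dim F<k$, we choose in order:

- an integer $R$ and a rational $\alpha\in(0,1]$;
- a rational $\kappa\in(0,\alpha/(8p)]$;
- rational subspaces $\bar E,\bar F$ with $\dim\bar F<\dim\bar E=k$, and an integer $C_0$;
- a rational $\varepsilon>0$, sufficiently small in terms of $f,\varphi,R,\kappa,C_0$;
- a sufficiently large integer $T$.

We claim that they can be chosen so that the following hold for all $t\ge T$.

**(C0)** $\|\theta(t)\|\le R$, and $\|\theta(t)-\theta(t')\|\le t^{-\alpha}$ for $t'\ge t$.

**(C1)** $tH$ has no eigenvalue in $[\kappa/2,2\kappa]$.

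**(C2)** The spectral projection $P$ of $tH$ for the eigenvalues below $\kappa$ is within $1/4$ of the orthogonal projection onto $\bar E$, and $\|t\dot P\|\le\kappa/100$.

**(C3)** For every $v\in\mathbb R^p$,
$$\operatorname{dist}(v,\bar F)\le\tfrac14\|v\|+C_0\big(\|tHv\|+|\langle\nabla\varphi(\theta(t)),v\rangle|\big).$$

**(C4)** Whenever $t^{-6}\le\rho\le t$, $\|w\|\le1$ and $\|\theta(t)+\rho w\|\le R$,
$$|\mathcal De|\le7|\chi|+\varepsilon(1+\|g\|)+2(|e|-1/\varepsilon)_+.$$

**(C5)** The point $(t,\Gamma_t(\theta(t)))$ stays in one piece of a fixed partition given by Lemma 2 for the graphs
$$\Gamma_t(\theta)=(\theta,t\nabla f(\theta),\varphi(\theta)),\qquad\|\theta\|\le R.$$

Condition (C0) is Fact 1. Conditions (C1), (C2) and (C5) follow from Lemma 1, once $2\kappa$ is below every positive eigenvalue limit and $\bar E$ is close to $E$.

For (C3), the eigenvalues with nonzero limits stay away from zero, so $\operatorname{dist}(v,E_0)\le C\|tHv\|+o(1)\|v\|$. On $E_0$, the distance to $F$ is at most a constant times $|\langle\nabla\varphi(\theta^*),v\rangle|$. Now take $\bar F$ close to $F$.

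Condition (C4) is a definable condition on $(t,\theta)$. If it does not hold eventually, then it fails for all large $t$, and definable choice gives tame witnesses $\rho(t),w(t)$. Along them,

$$\mathcal De=t\dot e-\chi\,t\dot\rho/\rho-\langle g,t\dot w\rangle.$$

By Lemma 1, $t\dot w\to0$, and $|t\dot\rho/\rho|\le7$ eventually. If $e$ is bounded, then $t\dot e\to0$. Otherwise $|e|\to\infty$ with $|e|\le Ct$, so $|t\dot e|\le2(|e|-1/\varepsilon)$ eventually. In both cases the witnesses satisfy the inequality in (C4), a contradiction.

There are countably many choices of the parameters and of the piece in (C5). Fix one. Let $S$ be the set of values $\theta(T)$ of the trajectories that satisfy (C0)–(C5) and $\varphi(\theta^*)=0$. This set is Borel, because the complement of a definable set is a countable union of compact sets. The time-$T$ map is a diffeomorphism between open sets, so it suffices to prove that $S$ is null.

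Take two trajectories $\theta,\tilde\theta$ of this class. Write $\Delta=\tilde\theta-\theta$ and $\Delta^*=\lim\Delta$. Below, $C$ and $C_1$ depend only on $f,\varphi,R$.

**Step 2: The limits have dimension less than $k$.** Let $\Lambda=\|\Gamma_t(\tilde\theta)-\Gamma_t(\theta)\|$. The initial tangent of the path from (C5) gives a vector $v$ with

$$\big\|(v,\ tHv,\ \langle\nabla\varphi(\theta),v\rangle)-\big(\Gamma_t(\tilde\theta)-\Gamma_t(\theta)\big)\big\|\le\varepsilon\Lambda. \tag{4}$$

Lemma 1 gives $t\nabla f\to0$ along both trajectories, so $\Gamma_t(\tilde\theta)-\Gamma_t(\theta)\to(\Delta^*,0,0)$. Apply (C3) to $v$ and let $t\to\infty$. For small $\varepsilon$, we obtain $\operatorname{dist}(\Delta^*,\bar F)\le\|\Delta^*\|/2$. If $\Pi$ is the orthogonal projection onto $\bar F$, then

$$\|\Delta^*\|\le2\|\Pi\Delta^*\|. \tag{5}$$

**Step 3: Separations in $\bar E$ survive.** Suppose that $\Delta(T)\in\bar E$, and put $\delta=\|\Delta(T)\|>0$. We claim that

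$$\|\Delta^*\|\ge\delta^{1+1/p} \tag{6}$$

whenever $\delta$ is below a threshold that depends only on the class. From now on, primes denote derivatives in $\tau=\log t$. Put $D(t)=t^\kappa\|\Delta(t)\|$.

Let $t_1$ be the first time after $T$ at which $\|\Delta\|=t^{-2}$. Until then, $\Delta'=-tH\Delta+O(t^{-1}\|\Delta\|)$. Write $\Delta_1=P\Delta$ and $\Delta_2=\Delta-\Delta_1$. Since $T$ is large, (C1) and (C2) give

$$\|\Delta_1\|'\ge-\tfrac\kappa2\|\Delta_1\|-\tfrac\kappa{50}\|\Delta\|,\qquad \|\Delta_2\|'\le-2\kappa\|\Delta_2\|+\tfrac\kappa{50}\|\Delta\|$$

wherever the differentiated norm is nonzero. The inequality $\|\Delta_2\|<\|\Delta_1\|$ holds at $T$, and these bounds preserve it. They then show that $t^{3\kappa/4}\|\Delta_1\|$ is nondecreasing. Hence $t_1$ is finite, and

$$\delta/2\le D(t)\le2(t/t_1)^{\kappa/4}D(t_1),\qquad T\le t\le t_1. \tag{7}$$

By Grönwall's inequality, $t_1\to\infty$ uniformly as $\delta\to0$.

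Suppose that (6) fails, and put $t_2=\delta^{-2/\alpha}$. On $[t_2,t_2^2]$, (C0) gives

$$D(t)\le t^\kappa\big(\delta^{1+1/p}+2t^{-\alpha}\big)\le\delta^{1+1/(2p)}+2\delta^{7/4}<\delta/2.$$

Together with (7), this shows that $t_1<t_2$. It also shows that the maximum of $D$ on $[T,t_2^2]$ is attained at some $t_*\in[2^{-4/\kappa}t_1,t_2]$. Define

$$\rho(t)=D(t_*)t^{-\kappa},\qquad w=\Delta/\rho,\qquad\tau_*=\log t_*.$$

On $[\tau_*/2,2\tau_*]$ we have $\|w\|\le1$, with equality at $\tau_*$. Since $t_1^{-2}\le D(t_*)\le2Rt_*^\kappa$, we also have $t^{-6}\le\rho\le t$ there for small $\delta$. Thus (C4) applies on this interval.

**Step 4: Such a maximum is impossible.** We have $\rho g=t(\nabla f(\tilde\theta)-\nabla f(\theta))$. Therefore

$$w'=-g+\kappa w,\qquad\Lambda\le C\rho(\|w\|+\|g\|).$$

Put $\nu=\|w'\|$, so that $\|g\|\le\nu+\|w\|$. By (C1), $\|(tH-\kappa)v\|\ge\kappa\|v\|/2$. Combining this with (4) gives, for small $\varepsilon$,

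$$\nu\ge\kappa\|w\|/4. \tag{8}$$

Let $\theta_\lambda$, $0\le\lambda\le1$, be the first component of the path from (C5). Its near straightness gives

$$\rho^2e=\int_0^1\big\langle t\nabla f(\theta_\lambda)-t\nabla f(\theta),\ \partial_\lambda\theta_\lambda\big\rangle\,d\lambda=\tfrac12\rho^2\langle g,w\rangle+O(\varepsilon\Lambda^2).$$

Hence $|\chi|\le C\varepsilon(1+\nu^2)$. We also have $|e|\le1+\nu+|\chi|$ and $1+\nu-1/\varepsilon\le\varepsilon(1+\nu)^2$. Condition (C4) now yields $|\mathcal De|\le C\varepsilon(1+\nu^2)$.

The energy $\mathcal E=e-\kappa\|w\|^2/2$ satisfies the identities

$$\mathcal E=-\tfrac12\big(\langle w,w'\rangle+\chi\big),\qquad\mathcal E'=-\nu^2+\mathcal De-\kappa\chi.$$

For small $\varepsilon$, it follows that

$$|\mathcal E|\le\tfrac12\nu+C_1\varepsilon(1+\nu^2),\qquad\mathcal E'\le-\tfrac12\nu^2+C_1\varepsilon. \tag{9}$$

Put $\eta=\kappa^2/400$, and require $C_1\varepsilon\le\eta^2/16$. Where $|\mathcal E|\ge\eta$, the first inequality in (9) gives $4\nu^2\ge\min\{\mathcal E^2,|\mathcal E|/(C_1\varepsilon)\}$. The second then gives

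$$\mathcal E'\le-\tfrac1{16}\min\Big\{\mathcal E^2,\ \frac{|\mathcal E|}{C_1\varepsilon}\Big\}.$$

Throughout $[\tau_*/2,2\tau_*]$ we have $|\mathcal E|\le Ct_*^2$. Any subinterval on which $|\mathcal E|\ge\eta$ therefore has length at most

$$\int_\eta^{Ct_*^2}\Big(\frac{16}{y^2}+\frac{16C_1\varepsilon}{y}\Big)dy<\frac{\tau_*}4$$

once $\tau_*$ is large. The levels $\pm\eta$ can only be crossed downward. If $\mathcal E(\tau_*)>\eta$, then $\mathcal E>\eta$ on all of $[\tau_*/2,\tau_*]$, which is too long. If $\mathcal E(\tau_*+1)<-\eta$, then $\mathcal E<-\eta$ on all of $[\tau_*+1,2\tau_*]$, which is also too long.

Integrating (9) now gives

$$\int_{\tau_*}^{\tau_*+1}\nu^2\,d\tau\le5\eta=\kappa^2/80.$$

Since $\|w(\tau_*)\|=1$, this implies $\|w\|\ge1/2$ on $[\tau_*,\tau_*+1]$. By (8), the same integral is then at least $\kappa^2/64$. This contradiction proves (6).

**Step 5: Measure.** Intersect $S$ with a translate of $\bar E$ and a sufficiently small ball. By (5) and (6), the map $\theta(T)\mapsto\Pi\theta^*$ is injective on this set, and its inverse is Hölder with exponent $p/(p+1)$. The set thus has Hausdorff dimension at most $(k-1)(1+1/p)<k$. Every slice of $S$ parallel to $\bar E$ is therefore null. By Fubini's theorem, so is $S$. ∎

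## Appendix B. Proofs of Theorems 2 and 3

Fix a trajectory that converges to $\theta^*$, and let $\mathcal R\subset\mathbb R^{nK}$ be the range of $J(\theta^*)$. We must show that $\mathcal R=\mathbb R^{nK}$ almost surely.

Let $G_{l,i}$ be the Jacobian of the output on $x_i$ with respect to $z_l$. It depends only on $x_i$, on $z_l(x_i)$ and on $M_{l+1},\dots,M_{L+1}$. In particular, $G_{L+1,i}=I$. For $\gamma\in\mathbb R^n$ and $b\in\mathbb R^{k_l}$, put

$$\Psi_l(\gamma,b)=(\gamma_iG_{l,i}b)_{i\le n}\in\mathbb R^{nK}.$$

We identify a polynomial $\pi$ or a signal $u_{l,a}$ with its vector of values on the data, and we multiply such vectors entrywise. A *gate product* is a finite product of vectors $\sigma(u_{l,a})$ and $\sigma'(u_{l,a})$. Its entries are analytic in $\theta$ and never vanish.

The network has two families of flat directions.

**Type I at layer $l$.** Change the block of $M_{l+1}$ acting on $h_l$ by $bq^\top$, where $q\perp h_l(x_i)$ for all $i$. This imposes at most $n$ linear conditions on $q$. Along the resulting line, every signal on the data is constant.

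**Type II at layer $l$.** Change the block of $M_l$ producing $v_l$ by a matrix $B$, subject to $z_{l+1}(x_i)$ being unchanged for all $i$. Since $z_{l+1}$ is affine in that block, this imposes at most $nk_{l+1}$ linear conditions on $B$. Along the resulting line, all gates on the data and all $G_{j,i}$ with $j>l$ are constant.

In both cases $f$ is constant on the line, so its second derivative along the line is zero. Take these subspaces of vectors $q$ and matrices $B$ at times $t_j\to\infty$, and pass to subsequential limits. We obtain subspaces of codimension at most $n$ and $nk_{l+1}$, respectively, whose elements give flat directions. By continuity, they satisfy the same linear conditions at $\theta^*$.

Every matrix differentiated below is specified by finitely many indices, a polynomial $\pi$ and a vector $b$. Taking $\pi$ and $b$ rational gives a countable family of analytic matrices. We discard a null set of initializations so that (3) holds for all of their minors.

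**Lemma 3.** *Consider one of these matrices, with columns $\psi_a(\theta)$ indexed by a set $\mathcal A$ of neurons in one layer. Assume that $\psi_a(\theta^*)\in\mathcal R$ for all $a\in\mathcal A$. Let $\Xi$ be a subspace of codimension at most $r$ in a product $\prod_a\Xi_a$ over the neurons of that layer. Assume that its elements $\xi=(\xi_a)$ give flat directions, and that*

$$\partial_\xi\psi_a(\theta^*)=T_a\xi_a$$

*for linear maps $T_a$. Then for every $\zeta\perp\mathcal R$, at most $nK+r$ indices $a\in\mathcal A$ have $\zeta^\top T_a\ne0$.*

**Proof.** Call the matrix $\psi$, and let $j$ be its rank at $\theta^*$. Its minors of size $j+1$ vanish at $\theta^*$. By (3), so do their derivatives along $\xi$. In constant bases in which $\psi(\theta^*)=\operatorname{diag}(I_j,0)$, this says that the lower right block of $\partial_\xi\psi(\theta^*)$ is zero. Hence

$$\sum_{a\in\mathcal A}\lambda_a\,\zeta^\top T_a\xi_a=0\qquad\text{for all }\lambda\in\ker\psi(\theta^*),\ \xi\in\Xi.$$

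As a bilinear form on $\mathbb R^{\mathcal A}\times\prod_a\Xi_a$, the left side has rank equal to the number of indices with $\zeta^\top T_a\ne0$. It vanishes on a product of subspaces of codimensions at most $nK$ and $r$, so its rank is at most $nK+r$. ∎

In each application, $T_a$ depends bilinearly on $(\pi,b)$, where $\pi$ has bounded degree. Call $a$ *bad* if the range of $T_a(\pi,b)$ is not contained in $\mathcal R$ for some $(\pi,b)$. For each bad $a$, the expression $\zeta^\top T_a(\pi,b)$ is a nonzero polynomial map of $(\zeta,\pi,b)$, with $\zeta\in\mathcal R^\perp$. Some triple with rational $\pi,b$ makes all of these finitely many maps nonzero at once. Lemma 3 therefore bounds the total number of bad indices by $nK+r$.

**Proof of Theorem 2.** Let $\mathsf S(l,e)$ be the following statement: there is a gate product $c$ such that, at $\theta^*$,

$$\Psi_l(c\pi,b)\in\mathcal R\qquad\text{for all }b\in\mathbb R^{k_l}\text{ and all }\pi\text{ of degree at most }e.$$

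The derivatives of $N$ with respect to $M_1$ give $\mathsf S(1,1)$, with $c=1$.

**Every layer preserves the degree.** Assume $\mathsf S(l,e)$. Let $\mu_a$ be the column of $M_{l+1}$ that multiplies $h_{l,a}$. Apply $\mathsf S(l,e)$ to the coordinate vector of $v_{l,a}$. By the chain rule,

$$\psi_a=\Psi_{l+1}\big(c\pi\,\sigma(u_{l,a}),\ \mu_a\big)$$

lies in $\mathcal R$ at $\theta^*$ for every $a$. Along the Type I direction $bq^\top$, only $\mu_a$ moves in this expression. Therefore

$$\partial\psi_a=q_a\,\Psi_{l+1}\big(c\pi\,\sigma(u_{l,a}),\ b\big).$$

At most $nK+n<m_l$ indices are bad. Any other index gives $\mathsf S(l+1,e)$.

**Each of the $s$ wide layers raises the degree.** Assume $\mathsf S(l,e)$ for such a layer. This time use the coordinate vector of $u_{l,a}$, which gives the columns $\Psi_{l+1}(c\pi\,\sigma'(u_{l,a})v_{l,a},\mu_a)$. The same Type I argument shows that

$$\Psi_{l+1}\big(c_a\pi\,v_{l,a},\ b\big)\in\mathcal R,\qquad c_a=c\,\sigma'(u_{l,a}), \tag{10}$$

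for all $\pi$ and $b$, and for all $a$ in a set $\mathcal A$ with

$$|\mathcal A|\ge m_l-n(K+1)>nK+nk_{l+1}.$$

Now take the vectors in (10) as columns, and differentiate along a Type II direction $B$ at layer $l$. Only the factor $v_{l,a}$ moves. If $B_a$ is the $a$-th row of $B$, the derivative is

$$\Psi_{l+1}\big(c_a\pi\,(B_a\hat h_{l-1}),\ b\big).$$

At most $nK+nk_{l+1}$ indices are bad, so some $a\in\mathcal A$ is not. We thus obtain a gate product $c'$ such that, with $j=l-1$,

$$\Psi_{l+1}\big(c'\pi\,\hat h_{j,a},\ b\big)\in\mathcal R\qquad\text{for every coordinate }a\text{ of }\hat h_j\text{ and all }\pi,b. \tag{11}$$

If $j=0$ or the network has input shortcuts, the coordinates of $\hat h_j$ include those of $(x,1)$. Then (11) gives $\mathsf S(l+1,e+1)$.

Otherwise layer $j$ is also wide, by assumption. For each of its neurons, $\hat h_{j,a}=\sigma(u_{j,a})v_{j,a}$. Take the corresponding vectors in (11) as columns, and differentiate along Type II directions at layer $j$. Again only $v_{j,a}$ moves, and at most $nK+nk_{j+1}<m_j$ indices are bad. This gives (11) with $j-1$ in place of $j$ and a new gate product. Repeating until $j=0$ proves $\mathsf S(l+1,e+1)$.

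**The output layer.** Passing through all layers gives $\mathsf S(L+1,s+1)$. Since $G_{L+1,i}=I$, the space $\mathcal R$ contains $(c_i\pi(x_i)b)_{i\le n}$ for every $b\in\mathbb R^K$ and every $\pi$ of degree at most $s+1$. The entries $c_i$ are nonzero and the inputs are rich of order $s+1$, so these vectors span $\mathbb R^{nK}$. Thus $J(\theta^*)$ has full row rank, and persistent excitation follows by continuity. ∎

**Proof of Theorem 3.** Type I directions exist in the standard network too. Let gate products now mean products of the vectors $\sigma'(z_{l,a})$. The degree-preserving step applies with $\sigma'(z_{l,a})$ in place of $\sigma(u_{l,a})$, and it gives $\mathsf S(L+1,1)$. Affinely independent inputs are rich of order one, so $\mathcal R=\mathbb R^{nK}$. ∎

## Appendix C. Proof of Theorem 4

In each case we find $\theta^\circ$ and a nonzero $r\in\mathbb R^n$ such that

$$\langle r,N(\theta)\rangle\ge0=\langle r,N(\theta^\circ)\rangle\qquad\text{for all }\theta\text{ near }\theta^\circ. \tag{12}$$

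For the targets $y=N(\theta^\circ)-r$, this gives $f(\theta)\ge\frac12\|r\|^2=f(\theta^\circ)$ near $\theta^\circ$. Thus $\theta^\circ$ is a local minimum with positive error. As in Corollary 1, all nearby trajectories converge with that same error.

**(a)** Set the first-layer weights to zero and all later weights to one. Choose the biases so that every hidden pre-activation equals $\beta$. The network is then constant.

For nearby parameters, the later weights remain positive. On the convex hull of the data, all hidden pre-activations remain in an interval where $\sigma$ is increasing and convex. The network is therefore convex on that hull. Write $x_1=\sum_{i>1}\lambda_ix_i$ as a convex combination. Jensen's inequality gives (12) with $r=(-1,\lambda_2,\dots,\lambda_n)$.

**(b)** Let $\tau$ be an affine coordinate on the line through the four inputs. Up to an affine function, the output on this line is

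$$\sum_aA_a\,\sigma(w_a\tau+b_a)\,(v_a\tau+c_a).$$

Choose $\theta^\circ$ with $A_a=v_a=1$, $w_a=c_a=0$ and $b_a=\beta$, so that the output is affine in $\tau$. For general parameters, its third derivative is

$$\sum_aA_aw_a^2\Big(3v_a\,\sigma''(w_a\tau+b_a)+w_a(v_a\tau+c_a)\,\sigma'''(w_a\tau+b_a)\Big).$$

Near $\theta^\circ$, this is nonnegative on the segment containing the four inputs. Let $r$ consist of the coefficients of the third divided difference at these inputs, with zeros elsewhere. Then (12) holds. ∎
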